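# Learning from corrupted inputs with a subquadratic number of ERM calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige, Mansour and Schapire showed that an ERM oracle for a class $\mathcal H$ suffices to learn a mixture of hypotheses that is $\epsilon$-optimal against an adversary who may replace each input by one of $m$ corruptions. Their method takes $O(\epsilon^{-2}\log m)$ oracle calls.

We show that the quadratic dependence on $1/\epsilon$ can be avoided for every class of bounded VC dimension $d$. We give a polynomial time algorithm that makes
$$O\big(\epsilon^{-2+2/(d+1)}\,\log^2(1/\epsilon)\,\log m\big)$$
calls to the same oracle and uses $\tilde O(d/\epsilon^2)$ uncorrupted examples. It is a cutting plane method that combines entropy regularization with inscribed ellipsoids.

The exponent is the best possible for every $d$. Already for $m=2$ there is a class of VC dimension at most $d$ in which every $\epsilon$-optimal mixture contains $\tilde\Omega(\epsilon^{-2+2/(d+1)})$ hypotheses.

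## 1. Introduction

Suppose that an insurer screens claims with a simple rule, such as a threshold on a few reported quantities. A claimant can describe the same incident in several legitimate ways, and will choose the description most likely to mislead the rule. The insurer has audited claims from the past, and a routine that fits the best rule to any weighted data set. It can protect itself by fitting many rules and applying a random one to each claim. Every fit is expensive, and every fitted rule has to be stored. We ask how many fits are needed.

Feige, Mansour and Schapire (2015) formalized such situations as a zero-sum game. The learner picks a mixture of hypotheses from a class $\mathcal H$, and the adversary replaces each input by one of at most $m$ corruptions. The fitting routine is an empirical risk minimization (ERM) oracle. Their main learning result (Theorem 4 there) is a polynomial time algorithm that uses this oracle to get within $\epsilon$ of the value of the game. It runs multiplicative weights for the adversary, with one call per round. Its analysis gives $O(\epsilon^{-2}\log m)$ calls (see Ahmadi et al., 2023). We know of no better published bound, even for classes of constant VC dimension.

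We determine the optimal exponent of $1/\epsilon$ for every VC dimension $d$. It is $2d/(d+1)$. Up to logarithmic factors, our algorithm makes $\epsilon^{-1}$ calls when $d=1$, $\epsilon^{-4/3}$ calls when $d=2$, and $\epsilon^{-3/2}$ calls when $d=3$ (Theorem 5). It has the same oracle, benchmark and type of output as the earlier algorithm, and it keeps the logarithmic dependence on $m$. It needs no description of $\mathcal H$. Conversely, a smaller exponent does not suffice even to list the hypotheses of a near optimal mixture (Theorem 6).

The exponent has a simple explanation. Under a fixed distribution, the hypotheses form $K$ clusters of squared radius about $K^{-1/d}$. A cutting plane method could deal with the $K$ centers in about $K$ steps. Regret minimization could deal with the small differences inside the clusters in about $K^{-1/d}/\epsilon^2$ steps. These costs balance at $K=\epsilon^{-2d/(d+1)}$. The difficulty is to make them add rather than multiply, although the clusters are unknown and the distribution changes with the adversary's policy. Our algorithm does this without ever forming clusters, which appear only in the analysis.

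The improvement takes effect once $\epsilon^{-2/(d+1)}$ exceeds a constant times $\log^2(1/\epsilon)$. It concerns the number of oracle calls and the size of the output. Between calls we solve convex programs, which take polynomial time but cost more than a multiplicative update. For fixed $d$, our upper and lower bounds differ by a factor $O(\log m\,\log^4(1/\epsilon))$.

### Related work

Most later work on this model concerns the sample size. Attias et al. (2022) reduced it to $\tilde O(md/\epsilon^2)$, keeping the original algorithm. Ahmadi et al. (2023) used that algorithm to build majority votes and to protect several groups at once. Montasser (2026) and Hanneke and Shaeiri (2026) obtained sample sizes linear in $d$ for arbitrary corruption sets. Those two papers compete with the best single hypothesis and assume an oracle for the robust loss. Our contribution is the number of calls to the ordinary oracle. The generalization bound that we include is routine.

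The exponent $2d/(d+1)$ is familiar from discrepancy theory. The methods of Matoušek et al. (1993) can thin out a mixture after it has been found, which saves no oracle calls. Siegel and Xu (2022) proved the corresponding rate for the orthogonal greedy algorithm, which minimizes a squared distance in one fixed Hilbert space. Our objective is nonsmooth and has no fixed underlying distribution. Alon et al. (2021) showed that base classes of bounded VC dimension can be boosted in a subquadratic number of rounds. Their aggregation rule is more general than a weighted vote, and it does not produce a mixture.

Several ingredients come from earlier work. Minimizing relative entropy subject to all past constraints is the totally corrective approach of Warmuth et al. (2006). Inscribed ellipsoids were introduced as a cutting plane method by Tarasov et al. (1988), and Lemma 8 is a regularized form of the volume inequality behind that method (see Khachiyan, 1990). A Gaussian divergence with margin constraints appears in Crammer et al. (2009). Log-determinant potentials are standard in online learning (Cesa-Bianchi et al., 2005). Zhang et al. (2024) bound the coordinatewise maximum of a trajectory of weights. We need a bound of the same kind, and obtain it by the Rademacher–Menshov chaining argument.

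## 2. Model

Let $\mathcal X$ and $\mathcal Z$ be finite sets of uncorrupted and corrupted inputs. Each $x\in\mathcal X$ has a known nonempty set $\rho(x)\subseteq\mathcal Z$ of at most $m$ corruptions, where $m\ge2$. The original model also assumes $|\rho^{-1}(z)|\le m$. Our algorithm does not need this assumption, and our lower bound satisfies it.

A distribution $D$ on $\mathcal X$ and a target $f:\mathcal X\to\{0,1\}$ are unknown. The learner receives a sample $S=\{(x_i,y_i)\}_{i=1}^n$, with the $x_i$ drawn independently from $D$ and $y_i=f(x_i)$.

The class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ has VC dimension at most $d$, where $d\ge1$. Recall that the VC dimension never exceeds $\log_2|\mathcal H|$. For a mixture $Q\in\Delta(\mathcal H)$ write $Q(z)=E_{h\sim Q}[h(z)]$, and let
$$\mathcal L(Q)=E_{x\sim D}\Big[\max_{z\in\rho(x)}|Q(z)-f(x)|\Big],\qquad error^*=\min_{Q\in\Delta(\mathcal H)}\mathcal L(Q).$$
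We call $Q$ *$\epsilon$-optimal* if $\mathcal L(Q)\le error^*+\epsilon$. We write $\mathcal L_S(Q)$ for the same loss averaged over $S$.

The ERM oracle takes a weighted set of labeled points of $\mathcal Z$ and returns a member of $\mathcal H$ of least weighted error, breaking ties arbitrarily. This is the learner's only access to $\mathcal H$. The learner may evaluate the returned hypotheses, and it outputs a mixture of them.

## 3. Learning with few oracle calls

We begin by turning the game on the sample into a cutting plane problem (section 3.1). We then give an algorithm for that problem (section 3.2), and pass from the sample to the distribution (section 3.3).

### 3.1. Characterization by cuts

Fix $S$ and let $\mathcal I=\{(i,z):1\le i\le n,\ z\in\rho(x_i)\}$. The adversary's policies on $S$ form the polytope
$$\Pi=\Big\{P\in\mathbb R_{\ge0}^{\mathcal I}:\ \sum_{z\in\rho(x_i)}P(i,z)=\frac1n\ \text{ for all } i\Big\}.$$
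Each $P\in\Pi$ is a probability vector. A hypothesis $h$ has the loss vector $a(h)\in\{0,1\}^{\mathcal I}$ with entries $|h(z)-y_i|$. Repeating or complementing coordinates does not increase VC dimension, so the loss vectors form a class of VC dimension at most $d$. By the minimax theorem, the value on the sample is
$$v_S=\min_Q\mathcal L_S(Q)=\max_{P\in\Pi}\min_{h\in\mathcal H}\langle a(h),P\rangle .$$

A call with weights $P$ returns an $h$ that minimizes $\langle a(h),P\rangle$. We record the *cut* $(a,b)$, where $a=a(h)$ and $b=\langle a,P\rangle$. The *slack* of a policy $P'$ on this cut is $\langle a,P'\rangle-b$.

**Lemma 1** *Suppose that no policy in $\Pi$ has slack at least $2\eta$ on all recorded cuts. Then a linear program finds a mixture $Q$ of the returned hypotheses with $\mathcal L_S(Q)\le v_S+2\eta$. Moreover, one of the queried policies forces error at least $v_S-2\eta$ on every hypothesis.*

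**Proof** Let $\bar b$ be the largest recorded $b$. The corresponding query forces error at least $\bar b$ on every hypothesis, so $\bar b\le v_S$. For every $P\in\Pi$ some recorded $a$ has $\langle a,P\rangle<\bar b+2\eta$. Hence the game restricted to the returned hypotheses has value at most $\bar b+2\eta$. Its optimal mixture $Q$ satisfies $v_S\le\mathcal L_S(Q)\le\bar b+2\eta\le v_S+2\eta$. ■

### 3.2. Learning over an uncorrupted sample using inscribed ellipsoids

Each query minimizes a sum of two terms. The first is a multiple of the relative entropy to the uniform policy,
$$R(P)=\sum_{(i,z)\in\mathcal I}P(i,z)\ln\big(n\,|\rho(x_i)|\,P(i,z)\big)\ \in\ [0,\ln m].$$

The second is a barrier that rewards slack. For positive definite $t\times t$ matrices let
$$\operatorname{div}(\Gamma,\Sigma)=\operatorname{tr}(\Sigma^{-1}\Gamma)-t-\ln\det(\Sigma^{-1}\Gamma).$$
This is twice the relative entropy of $N(0,\Gamma)$ with respect to $N(0,\Sigma)$, so it is nonnegative. For a vector $w$ of $t$ slacks define
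$$B_\Sigma(w)=\inf\big\{\operatorname{div}(\Gamma,\Sigma):\ \Gamma\succ0,\ \sqrt{\Gamma_{ss}}\le w_s\ \text{ for } s=1,\dots,t\big\}.$$
The constraints say that the ellipsoid with center $w$ and shape $\Gamma$ lies in the nonnegative orthant. The barrier is $+\infty$ if some $w_s\le0$. For $t=0$ it is $0$.

Fix $0<\eta\le1/4$ and set
$$\kappa=\ln(1/\eta),\qquad K=\big\lceil\kappa\,\eta^{-2d/(d+1)}\big\rceil,\qquad T=\lceil c\,\kappa K\rceil,\qquad\lambda=T/12,\tag{1}$$
where $c$ is a sufficiently large absolute constant.

The algorithm works in phases of $T$ rounds. Phase $j$ uses the domain
$$C_j=\{P\in\Pi:\ P\text{ has slack at least }\eta\text{ on every cut of phases }1,\dots,j-1\}.$$
Round $t$ of the phase produces a cut $(a_t,b_t)$ and a displacement $u_t\in\mathbb R^{\mathcal I}$. Let $A_t$ be the matrix with rows $a_1,\dots,a_t$, and let $U_k$ be the matrix with columns $u_1,\dots,u_k$. Let $w^t(P)$ be the vector of slacks of $P$ on the first $t$ cuts of the phase. Define
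$$\Sigma_{t,k}=\eta^2I_t+A_tU_kU_k^\top A_t^\top,\qquad F_{t,k}(P)=\lambda\big(R(P)-(j-1)\big)+B_{\Sigma_{t,k}}\big(w^t(P)\big).$$
Thus the barrier asks for extra room in the directions in which the policy has already moved. A *near minimizer* is a point of $C_j$ whose value is within $\zeta=1/400$ of the infimum over $C_j$.

**Algorithm RIE (regularized inscribed ellipsoids).** For each phase $j=1,2,\dots$ and each round $t=1,\dots,T$:

1. Compute a near minimizer $P_t$ of $F_{t-1,t-1}$.
2. Call the ERM oracle with weights $P_t$, and record the cut $(a_t,b_t)$.
3. If no policy in $\Pi$ has slack at least $2\eta$ on all cuts of all phases so far, stop and output the strategies of Lemma 1.
4. Compute a near minimizer $P'_t$ of $F_{t,t-1}$, and set $u_t=(P'_t-P_t)/2$.

As long as the algorithm has not stopped, the policy found in step 3 shows that the next minimization problems have finite value. The following lemma, proved in Appendix A, is the core of the analysis.

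**Lemma 2** *Suppose that $R\ge j-1$ on $C_j$, and that phase $j$ is completed without stopping. Then $R>j$ on $C_{j+1}$.*

**Theorem 3** *On every sample, Algorithm RIE stops after at most*
$$T\lceil\ln m\rceil=O\big(\eta^{-2d/(d+1)}\log^2(1/\eta)\log m\big)$$
*oracle calls. It outputs strategies for the learner and the adversary that are $2\eta$-optimal on $S$. Its running time is polynomial in $n$, $m$ and $1/\eta$.*

**Proof** We have $R\ge0$ on $C_1=\Pi$. Suppose that $J=\lceil\ln m\rceil$ phases are completed without stopping. By Lemma 2 and induction, $R>J\ge\ln m$ on $C_{J+1}$, so $C_{J+1}$ is empty. But the last execution of step 3 found a policy in $C_{J+1}$, a contradiction. Lemma 1 gives the guarantee on the output. The running time is verified in Appendix B. ■

The proof of Lemma 2 uses only that the vectors $a_t$ belong to a class of VC dimension at most $d$. It does not use their optimality. An oracle with additive error $\tau$ therefore gives the same bound on the number of calls, with $2\eta+\tau$ in place of $2\eta$.

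### 3.3. Generalization

The next bound holds for all mixtures simultaneously. Its proof is in Appendix C.

**Theorem 4** *There is an absolute constant $C$ such that the following holds for $\epsilon,\delta\in(0,1/2]$. If $n\ge C\epsilon^{-2}\big(d\ln^4(dm/\epsilon)+\ln(1/\delta)\big)$, then with probability at least $1-\delta$ every $Q\in\Delta(\mathcal H)$ satisfies $|\mathcal L(Q)-\mathcal L_S(Q)|\le\epsilon$.*

We can now state our main result.

**Theorem 5** *Let $\mathcal H$ have VC dimension at most $d$, and let $\epsilon,\delta\in(0,1/2]$. There is an algorithm that, with probability at least $1-\delta$, outputs an $\epsilon$-optimal mixture from $\Delta(\mathcal H)$. The number of ERM calls, and hence the number of hypotheses in the mixture, is*
$$O\big(\epsilon^{-2d/(d+1)}\,\log^2(1/\epsilon)\,\log m\big).$$
*The algorithm uses $O\big(\epsilon^{-2}(d\log^4(dm/\epsilon)+\log(1/\delta))\big)$ uncorrupted examples, and its running time is polynomial in $1/\epsilon$, $\log(1/\delta)$, $m$ and $d$. The implied constants are absolute.*

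**Proof** Apply Theorem 4 with accuracy $\epsilon/4$, and run Algorithm RIE with $\eta=\epsilon/4$. Let $Q$ be its output and let $Q^*$ be an optimal mixture. Then
$$\mathcal L(Q)\le\mathcal L_S(Q)+\epsilon/4\le\mathcal L_S(Q^*)+3\epsilon/4\le error^*+\epsilon.\qquad■$$

## 4. Optimality of the exponent

A call yields one hypothesis. A lower bound on the size of near optimal mixtures is therefore a lower bound on the number of calls, whatever queries the learner makes and even if it knows $D$ and $f$. We use the incidence matrix of a projective space, a classical source of lower bounds in discrepancy theory.

**Theorem 6** *For every $d\ge1$ there are $c_d,\epsilon_d>0$ with the following property. For each $\epsilon\le\epsilon_d$ there is an instance with $m=2$ and VC dimension at most $d$ in which every $\epsilon$-optimal mixture contains at least*
$$c_d\,\epsilon^{-2d/(d+1)}\big/\ln^2(1/\epsilon)$$
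*hypotheses.*

**Proof** *The class.* Let $q$ be a large prime. The points are the one-dimensional subspaces of $\mathbb F_q^{d+1}$, and $\mathcal H$ consists of the indicators of the hyperplanes. No $d+1$ points are shattered. Indeed, if they lie on a common hyperplane then one of them is in the span of the others, and it lies on every hyperplane containing the others.

There are $N=(q^{d+1}-1)/(q-1)\in[q^d,2q^d]$ points and equally many hyperplanes. Let $M$ be the incidence matrix, with rows indexed by points. All its row and column sums equal $r=(q^d-1)/(q-1)\le2q^{d-1}$. Two distinct points lie on $r-q^{d-1}$ common hyperplanes, so
$$MM^\top=q^{d-1}I+(r-q^{d-1})\mathbf 1\mathbf 1^\top.\tag{2}$$

*A sign vector.* Put $k=\lfloor N/(40\ln(N+1))\rfloor$ and $\beta=\sqrt{2r\ln(8N)}$. We claim that some $\sigma\in\{-1,1\}^N$ has both of the following properties.

(a) $\|M^\top\sigma\|_\infty\le\beta$.

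(b) Every sign vector obtained by thresholding a linear combination of at most $k$ hypotheses differs from $\sigma$ on more than $N/4$ points.

Choose $\sigma$ uniformly at random. By Hoeffding's inequality, (a) fails with probability at most $1/4$. Halfspaces in $\mathbb R^k$ have VC dimension $k+1$, so by Sauer's lemma the number of sign vectors in (b) is at most $N^k(N+1)^{k+1}\le(N+1)e^{N/20}$. Each is within distance $N/4$ of $\sigma$ with probability at most $e^{-N/8}$. The claim follows for large $N$. By (b), $\sigma$ is not constant. Fix points $z_{+1}$ and $z_{-1}$ with $\sigma(z_{\pm1})=\pm1$.

*The game.* For each point $z$ and each label $y\in\{0,1\}$ there is an input with label $y$, corruption set $\{z,z_{\sigma(z)}\}$ and probability $4/(9N)$. There are two further inputs, each of probability $1/18$. One has label $1$ and corruption set $\{z_{+1}\}$, and the other has label $0$ and corruption set $\{z_{-1}\}$. Giving each input private copies of its corruptions makes $|\rho^{-1}(z)|=1$, and changes neither the losses nor the VC dimension.

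Write $g(Q)=Q(z_{+1})-Q(z_{-1})$. The losses of the two inputs belonging to $z$ add up to $1+|Q(z)-Q(z_{\sigma(z)})|$. Therefore
$$\mathcal L(Q)=\frac12+\frac4{9N}\sum_z\big|Q(z)-Q(z_{\sigma(z)})\big|-\frac{g(Q)}{18}.\tag{3}$$

*Small mixtures have loss at least $1/2$.* Suppose that $\mathcal L(Q)<1/2$. By (3), $g(Q)>0$ and the average of $|Q(z)-Q(z_{\sigma(z)})|$ is less than $g(Q)/8$. So fewer than $N/4$ points have $|Q(z)-Q(z_{\sigma(z)})|\ge g(Q)/2$. At all other points, thresholding $Q$ midway between $Q(z_{-1})$ and $Q(z_{+1})$ recovers $\sigma$. By (b), $Q$ contains more than $k$ hypotheses.

*The value is below $1/2$.* By (a), the vector $\beta\mathbf 1+M^\top\sigma$ is nonnegative, and its entries have sum $W\le2\beta N$. By (2), its image under $M$ is $q^{d-1}\sigma$ plus a constant vector. In particular $W>0$. Dividing by $W$ gives a mixture with $Q(z)=\text{const}+q^{d-1}\sigma(z)/W$. Substituting it in (3),
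$$\frac12-error^*\ \ge\ \frac{q^{d-1}}{9W}\ \ge\ \frac{q^{-(d+1)/2}}{72\sqrt{\ln(8N)}}.\tag{4}$$

*The choice of $q$.* Let $q_0=\big(150\,\epsilon\sqrt{\ln(1/\epsilon)}\big)^{-2/(d+1)}$, and take a prime $q\in[q_0/2,q_0]$. For small $\epsilon$ we have $N\le2\epsilon^{-2}$ and $\ln(8N)\le4\ln(1/\epsilon)$, so the right side of (4) exceeds $\epsilon$. Every $\epsilon$-optimal mixture then has loss below $1/2$, and so contains more than $k$ hypotheses. Since $N\ge(q_0/2)^d$, this is the stated bound. ■

## Appendix A. Proof of Lemma 2

We show that each round raises either the minimum of the objective or the log-determinant of $\Sigma$ by a constant. If a policy of small relative entropy survives the phase, this forces the determinant to be large. The VC dimension rules that out.

### A.1. Properties of the barrier

**Lemma 7**

1. *If $\Sigma\preceq\Sigma'$, then $B_\Sigma(w)\le B_{\Sigma'}(w)$.*
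2. *Let $\Sigma^-$ be $\Sigma$ without its last row and column, and let $w^-$ be $w$ without its last entry. If the last constraint is dropped from the definition of $B_\Sigma(w)$, the infimum becomes $B_{\Sigma^-}(w^-)$. In particular $B_{\Sigma^-}(w^-)\le B_\Sigma(w)$.*
3. *$B_\Sigma\big(\frac{w+w'}2\big)\le\frac12\big(B_\Sigma(w)+B_\Sigma(w')\big)$.*

**Proof** For item 1, let $\Gamma$ be feasible for $w$. Every positive definite matrix below $\Gamma$ is also feasible. The quantity $\operatorname{div}(\Gamma,\Sigma')$ is the sum of $x-1-\ln x$ over the eigenvalues $x$ of $\Sigma'^{-1/2}\Gamma\Sigma'^{-1/2}$. Truncating these eigenvalues at $1$ increases neither $\Gamma$ nor this sum. So we may assume $\Gamma\preceq\Sigma'$.

Put $M=\Gamma^{-1}-\Sigma'^{-1}\succeq0$ and $\Gamma_1=(\Sigma^{-1}+M)^{-1}\preceq\Gamma$. Let $\phi(\mu)=\ln(1+\mu)-\mu/(1+\mu)$, which is increasing for $\mu\ge0$. Then
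$$\operatorname{div}(\Gamma_1,\Sigma)=\operatorname{tr}\phi(M^{1/2}\Sigma M^{1/2})\le\operatorname{tr}\phi(M^{1/2}\Sigma'M^{1/2})=\operatorname{div}(\Gamma,\Sigma'),$$
because ordered eigenvalues are monotone in the semidefinite order.

Item 2 follows from the chain rule for relative entropy. Deleting the last coordinate does not increase the divergence. Conversely, extend a centered Gaussian on the first $t-1$ coordinates by the conditional law of the last coordinate under $N(0,\Sigma)$. The result is a centered Gaussian with the same divergence.

For item 3, let $\Gamma$ and $\Gamma'$ be feasible for $w$ and $w'$. Diagonalize them simultaneously as $\Gamma=WW^\top$ and $\Gamma'=W\Lambda^2W^\top$, with $\Lambda$ diagonal and positive. Their geometric mean $G=W\Lambda W^\top$ satisfies
$$\det G=\sqrt{\det\Gamma\,\det\Gamma'},\qquad G\preceq\tfrac12(\Gamma+\Gamma'),\qquad G_{ss}\le\sqrt{\Gamma_{ss}\Gamma'_{ss}},\tag{5}$$
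where the last relation is the Cauchy–Schwarz inequality. So $G$ is feasible for $(w+w')/2$, and $\operatorname{div}(G,\Sigma)$ is at most the average of the two divergences. ■

When $w$ lies on the boundary of a new constraint, we can do better than item 3 by stretching the middle ellipsoid.

**Lemma 8** *Let $w,w'\in\mathbb R^t$ have positive entries, except that $w_t=0$. Put $\bar w=(w+w')/2$ and $y=(w'-w)/2$. Then*
$$B_{\Sigma^-}(\bar w^-)\le\tfrac12\big(B_{\Sigma^-}(w^-)+B_\Sigma(w')\big)-0.098+\tfrac12\,y^\top\Sigma^{-1}y .$$

**Proof** Let $\Gamma,\Gamma'\succ0$ be $t\times t$ matrices with $\Gamma_{ss}\le w_s^2$ for $s<t$ and $\Gamma'_{ss}\le w_s'^2$ for $s\le t$. Let $G$ be as in (5), and define
$$\bar\Gamma=\tfrac34G+\tfrac18(\Gamma+\Gamma')+\tfrac12yy^\top .$$
For $s<t$,
$$\bar\Gamma_{ss}\le\tfrac34w_sw'_s+\tfrac18(w_s^2+w_s'^2)+\tfrac18(w'_s-w_s)^2=\bar w_s^2 .$$
Thus $\bar\Gamma$ satisfies the first $t-1$ constraints for $\bar w$. By (5),
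$$G\preceq\bar\Gamma\preceq\tfrac12(\Gamma+\Gamma')+\tfrac12yy^\top.\tag{6}$$

In the last coordinate we have $y_t^2=w_t'^2/4\ge\Gamma'_{tt}/4$. Hence
$$\bar\Gamma_{tt}\ge\tfrac34G_{tt}+\tfrac18\Gamma_{tt}+\tfrac14\Gamma'_{tt}\ge\tfrac34G_{tt}+\tfrac{\sqrt2}4\sqrt{\Gamma_{tt}\Gamma'_{tt}}\ge\tfrac{3+\sqrt2}4\,G_{tt}.$$
So all eigenvalues of $G^{-1}\bar\Gamma$ are at least $1$, and the largest is at least $(3+\sqrt2)/4>e^{0.098}$. This gives
$$\ln\det\bar\Gamma\ge\tfrac12(\ln\det\Gamma+\ln\det\Gamma')+0.098 .$$
Bounding the trace by the right side of (6), we get
$$\operatorname{div}(\bar\Gamma,\Sigma)\le\tfrac12\big(\operatorname{div}(\Gamma,\Sigma)+\operatorname{div}(\Gamma',\Sigma)\big)-0.098+\tfrac12y^\top\Sigma^{-1}y .$$
Take the infimum over $\Gamma$ and $\Gamma'$, and apply item 2 of Lemma 7 to $w$ and to $\bar w$. ■

### A.2. A determinant bound for VC classes

We use the following theorem of Haussler (1995). For every probability measure and every $0<\theta\le1$, a binary class of VC dimension at most $d$ has a $\theta$-cover in $L_1$ consisting of at most $e(d+1)(2e/\theta)^d$ of its members. This number is at most $(30/\theta)^d$.

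**Lemma 9** *Let $A$ be a $T\times|\mathcal I|$ matrix whose rows belong to a binary class of VC dimension at most $d$. Let $U$ be an $|\mathcal I|\times T$ matrix such that all entries of $AU$ lie in $[-1,1]$. Let $\nu_\iota$ be the Euclidean norm of row $\iota$ of $U$, and let $\nu=\sum_\iota\nu_\iota$. Then for every integer $K\ge1$,*
$$\ln\det\big(I+\eta^{-2}AUU^\top A^\top\big)\le K\ln\Big(1+\frac{T^2}{\eta^2}\Big)+\frac{\nu}{\eta}\sqrt{30\,T\,K^{-1/d}} .$$

**Proof** We may assume $\nu>0$ and discard the coordinates with $\nu_\iota=0$. Let $\theta=30K^{-1/d}$. Under the probability measure $(\nu_\iota/\nu)_\iota$, the rows of $A$ have a $\theta$-cover of size at most $K$. (If $\theta>1$, any one row is a cover.) Replacing each row by its nearest center gives $A=A'+A''$, where $A'$ has rank at most $K$. The entries of $A''$ lie in $\{-1,0,1\}$, so each of its rows satisfies $\sum_\iota\nu_\iota(A''_{s\iota})^2\le\theta\nu$.

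Let $\Omega=\operatorname{diag}(\nu_\iota)$. The sum of the singular values of $A''U$ is at most
$$\|A''\Omega^{1/2}\|_F\,\|\Omega^{-1/2}U\|_F\le\sqrt{T\theta\nu}\cdot\sqrt\nu=\nu\sqrt{T\theta}.$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $AU$. The left side of the lemma equals $\sum_l\ln(1+s_l^2/\eta^2)$. For the first $K$ terms use $s_l\le\|AU\|_F\le T$. Since $A'U$ has rank at most $K$, Weyl's inequality shows that $s_{K+l}$ is at most the $l$-th singular value of $A''U$. As $\ln(1+x^2)\le x$ for $x\ge0$, the remaining terms add up to at most $\nu\sqrt{T\theta}/\eta$. ■

### A.3. Analysis of a phase

**Proof** [of Lemma 2] Suppose, for a contradiction, that some $P^*\in C_{j+1}$ has $R(P^*)\le j$. Write
$$\Phi_{t,k}=\inf_{C_j}F_{t,k},\qquad V_t=\ln\det(\eta^{-2}\Sigma_{t,t}),\qquad V=V_T .$$
We have $V_0=0$, and $\Phi_{0,0}\ge0$ by the assumption on $C_j$. Items 1 and 2 of Lemma 7 give the pointwise inequalities
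$$F_{t-1,t-1}\le F_{t,t-1}\le F_{t,t}.\tag{7}$$

*Step 1: every round makes progress.* Let $y=A_tu_t$ and $\xi=y^\top\Sigma_{t,t-1}^{-1}y$. The slack of $P_t$ on cut $t$ is zero. So Lemma 8 applies with $\Sigma=\Sigma_{t,t-1}$, $\Sigma^-=\Sigma_{t-1,t-1}$, $w=w^t(P_t)$ and $w'=w^t(P'_t)$. Together with the convexity of $R$, it gives
$$\Phi_{t-1,t-1}\le F_{t-1,t-1}\Big(\frac{P_t+P'_t}2\Big)\le\frac{\Phi_{t-1,t-1}+\Phi_{t,t-1}}2+\zeta-0.098+\frac\xi2 .$$
Rearranging and using (7),
$$\Phi_{t,t}-\Phi_{t-1,t-1}\ge\max\{0,\ 0.19-\xi\}.$$

Next, $\eta^{-2}\Sigma_{t,t-1}\succeq I$, so the Schur complement of its leading block $\eta^{-2}\Sigma_{t-1,t-1}$ is at least $1$. Also $\Sigma_{t,t}=\Sigma_{t,t-1}+yy^\top$. The matrix determinant lemma therefore gives
$$V_t-V_{t-1}\ge\ln(1+\xi).$$
For every $\xi\ge0$, the two increments add up to at least $\ln1.19>1/6$. Summing over the rounds, $\Phi_{T,T}+V\ge T/6$.

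*Step 2: the determinant is large.* The policy $P^*$ lies in $C_j$ and has slack at least $\eta$ on all cuts of the phase. So $\Gamma=\eta^2I$ is feasible for $w^T(P^*)$. Since $\Sigma_{T,T}\succeq\eta^2I$, we have $\operatorname{div}(\eta^2I,\Sigma_{T,T})\le V$. Combining this with Step 1 and $\lambda=T/12$,
$$\Phi_{T,T}\le\lambda+V\qquad\text{and}\qquad V\ge T/24.\tag{8}$$

*Step 3: the policies move little.* Let $p,p'\ge0$ be numbers with mean $\bar p>0$, and put $\theta=(p-p')/(p+p')$. Then
$$\frac{p\ln p+p'\ln p'}2-\bar p\ln\bar p=\frac{\bar p}2\Big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\Big]\ge\frac{\bar p\,\theta^2}2\ge\frac{(\sqrt p-\sqrt{p'})^2}4 .$$
Summing over coordinates and using item 3 of Lemma 7, every objective $F=F_{t,k}$ satisfies
$$F\Big(\frac{P+P'}2\Big)\le\frac{F(P)+F(P')}2-\frac\lambda4\big\|\sqrt P-\sqrt{P'}\big\|_2^2,\tag{9}$$
where square roots are taken coordinatewise.

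List $P_1,P'_1,\dots,P_T,P'_T$ as $p_0,\dots,p_{2T-1}$. Let $F^{(k)}$ be the objective that $p_k$ nearly minimizes, and let $\Phi^{(k)}$ be its infimum. For $k<l$, (7) gives $F^{(k)}(p_l)\le\Phi^{(l)}+\zeta$. Applying (9) to $F^{(k)}$, whose value at the midpoint is at least $\Phi^{(k)}$, we obtain
$$\|\sqrt{p_l}-\sqrt{p_k}\|_2^2\le\frac{2(\Phi^{(l)}-\Phi^{(k)})+4\zeta}\lambda .$$
Consider any family of integer intervals $[k,l]\subseteq[0,2T-1]$ with $k<l$ and disjoint interiors. It has at most $2T$ members, and the $\Phi^{(k)}$ are nondecreasing. By (8),
$$\sum_{[k,l]}\|\sqrt{p_l}-\sqrt{p_k}\|_2^2\le\frac{2\Phi_{T,T}+8T\zeta}\lambda\le2.24+\frac{24V}T\le E,\qquad\text{where } E:=\frac{80V}T\ge1.\tag{10}$$

Let $g(\iota)=\max_k\sqrt{p_k(\iota)}$ for $\iota\in\mathcal I$, and let $r=\lceil\log_2(2T)\rceil$. The binary expansion of $k$ splits $[0,k]$ into dyadic intervals, with at most one of each length $2^e$ for $0\le e<r$. Hence
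$$g(\iota)\le\sqrt{p_0(\iota)}+\sum_{e=0}^{r-1}\Bigg(\sum_{\substack{[k,l]\subseteq[0,2T-1]\text{ dyadic}\\ l-k=2^e}}\Big(\sqrt{p_l(\iota)}-\sqrt{p_k(\iota)}\Big)^2\Bigg)^{1/2}.$$
Take Euclidean norms over $\iota$ and apply (10) to each length. This gives $\|g\|_2\le1+r\sqrt E\le(r+1)\sqrt E$.

Now $|u_t(\iota)|=\frac12|P'_t(\iota)-P_t(\iota)|\le g(\iota)\,\big|\sqrt{P'_t(\iota)}-\sqrt{P_t(\iota)}\big|$. By Cauchy–Schwarz and (10),
$$\nu:=\sum_{\iota\in\mathcal I}\Big(\sum_{t=1}^Tu_t(\iota)^2\Big)^{1/2}\le\|g\|_2\sqrt E\le\frac{80(r+1)V}T.\tag{11}$$

*Step 4: the determinant is small.* Each $u_t$ is half a difference of probability vectors, so the entries of $A_TU_T$ lie in $[-1,1]$. Lemma 9 and (11) give
$$V\le K\ln\Big(1+\frac{T^2}{\eta^2}\Big)+\frac{80\sqrt{30}\,(r+1)}{\eta\sqrt{TK^{1/d}}}\;V.\tag{12}$$
By (1) and $\kappa\ge1$, we have $K^{1+1/d}\ge\kappa\eta^{-2}$, and so $\eta\sqrt{TK^{1/d}}\ge\sqrt c\,\kappa$. Also $T=O(c\kappa^2\eta^{-2})$. Hence both $r+1$ and $\ln(1+T^2/\eta^2)$ are $O(\kappa+\ln c)$, with absolute implied constants.

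For a large enough absolute constant $c$, the coefficient of $V$ on the right side of (12) is thus at most $1/2$. Since $T\ge c\kappa K$, the first term on that side is less than $T/48$. Then $V<T/24$, which contradicts (8). ■

## Appendix B. Running time (completing the proof of Theorem 3)

Step 3 of the algorithm and the final mixture require only linear programming.

For steps 1 and 4, write $\Gamma=YY^\top$ with $Y$ lower triangular and positive on the diagonal. Up to an additive constant, the problem is to minimize
$$\lambda R(P)+\operatorname{tr}(Y^\top\Sigma^{-1}Y)-2\sum_s\ln Y_{ss}$$
subject to $P\in C_j$ and $\|Y_{s,\cdot}\|_2\le\langle a_s,P\rangle-b_s$ for all $s$. This is a convex program in at most $nm+T^2$ variables, all bounded by $1$ in absolute value.

The most recent execution of step 3 supplies a policy with slack at least $2\eta$ on every cut. (Before the first call, any policy will do.) Mix it with the uniform policy, giving the latter weight $\eta/4$, and take $Y=\eta I$. The mixed policy has all slacks at least $7\eta/4$ and all coordinates at least $\eta/(4nm)$. So this point is the center of a feasible ball of inverse polynomial radius, within the affine space given by the equations of $\Pi$. The objective is polynomially bounded on this ball because $\Sigma\succeq\eta^2I$, and it is nonnegative on the feasible set.

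Shrink the ball towards an optimum by an inverse polynomial factor. By convexity, the result is a ball of inverse polynomial radius whose points are feasible and within $\zeta/2$ of optimal. The ellipsoid method (Grötschel et al., 1988) therefore finds such a point in polynomial time. Shrinking the original ball towards this point shows that it can be rounded to a near minimizer on a fixed grid of inverse polynomial mesh. Hence bit lengths do not grow from round to round. ■

## Appendix C. Generalization bound (proof of Theorem 4)

Fix a sample. Since $|\mathcal I|\le nm$, Sauer's lemma shows that there are at most $(nm+1)^d$ distinct loss vectors.

Let $Q$ be a mixture, let $0<\gamma\le1$, and draw $k=\lceil\gamma^{-2}\ln(2nm)\rceil$ hypotheses independently from $Q$. By Hoeffding's inequality and a union bound, with positive probability their average loss vector is within $\gamma$ of $E_{h\sim Q}[a(h)]$ in every coordinate. Taking the maximum over $z\in\rho(x_i)$ preserves this error. So the vectors
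$$\Big(\max_{z\in\rho(x_i)}|Q(z)-y_i|\Big)_{i=1}^n,\qquad Q\in\Delta(\mathcal H),$$
have a $\gamma$-cover in $\ell_\infty$ of size $\mathcal N(\gamma)$, where $\ln\mathcal N(\gamma)\le kd\ln(nm+1)=O\big(d\gamma^{-2}\ln^2(2nm)\big)$.

The truncated form of Dudley's bound (see Srebro et al., 2010) states that a subset of $[0,1]^n$ with such covers has Rademacher complexity at most
$$4\gamma_0+\frac{12}{\sqrt n}\int_{\gamma_0}^1\sqrt{\ln\mathcal N(\gamma)}\,d\gamma$$
for every $\gamma_0\in(0,1]$. With $\gamma_0=n^{-1/2}$, this is $O\big(\sqrt{d/n}\,\ln^2(2nm)\big)$ for every sample. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$,
$$\sup_Q|\mathcal L(Q)-\mathcal L_S(Q)|=O\bigg(\sqrt{\frac dn}\,\ln^2(2nm)+\sqrt{\frac{\ln(1/\delta)}n}\bigg).$$
For the stated sample size and a large enough $C$, the right side is at most $\epsilon$. ■
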